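\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{When Can Non-causality Be Diagnosed?\\ Autoregressions of Unknown Order\\ with Stable and Non-stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether causality of an autoregression can be tested when its order is not fixed. Suppose the innovation law is known up to an affine transformation, has a density, and lies in the domain of attraction of a stable law, finite variance included. We prove that there are tests with size tending to zero uniformly over causal autoregressions of all orders, and consistent against every non-causal autoregression, if and only if the innovation law is not itself stable. With stable noise, no test has power exceeding its size, and causal models of order slightly above $2n$ already approximate $n$ non-causal observations in total variation. For orders up to $p=o(n)$, on the other hand, we construct a test that is uniformly valid without knowledge of the noise law. It is consistent whenever the innovation density is continuous and comparable to $(1+|z|)^{-1-\alpha}$ with $0<\alpha<2$.
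\end{abstract}

\section{Introduction}

Non-causal autoregressive (AR) models with heavy-tailed innovations are used for series with spikes and bubbles. Andrews et al.\ (2009) fitted one with $\alpha$-stable noise to trading volumes, Lanne and Saikkonen (2011) used Student noise for inflation, and Fries and Zako\"{\i}an (2019) modelled speculative bubbles. A main conclusion of such studies is often that the series is non-causal.

That conclusion rests on an identification theorem: with non-Gaussian noise, a non-causal AR process never has the law of a causal one; see Breidt and Davis (1992) and Rosenblatt (2000). The evidence usually comes from residuals. Cui, Wu and Fisher (2012) derived portmanteau tests for non-causal stable AR models from trimmed residuals and from ranks. Other procedures use residual independence (Peters et al., 2009), martingale differences (Chen et al., 2017), clusters of extremes (Fries and Zako\"{\i}an, 2019), quantile autoregressions (Jin, 2023) and nonlinear autocovariances (Jasiak and Neyazi, 2023). Their theory concerns a fixed model of fixed order. However, to call a series non-causal is to exclude causal models of \emph{every} order. The identification theorem does not say whether a test can do this with controlled size.

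We answer that question for innovation laws that are known up to an affine transformation, have a density, and lie in a domain of attraction. Causality is testable exactly when the law is not stable. Thus the exception in identification, the Gaussian law, grows in testing to the whole stable family. In the model of Andrews et al.\ (2009) and Cui, Wu and Fisher (2012), no diagnostic can establish non-causality unless the competing causal models are restricted. We then find how strongly their order must be restricted. For non-Gaussian stable noise that is not totally skewed, any bound $p=o(n)$ suffices, even if the causal competitors may have other noise laws. A bound slightly above $2n$ does not suffice.

The closest earlier work known to us is that of Bickel and B\"uhlmann (1996, 1997). They studied closures of moving average and AR processes and showed that linearity cannot be perfectly tested when the noise law varies freely. We take from them the idea of deciding testability through limits of long filters. Here the alternative is itself an autoregression, and the type of the noise can be held fixed. Our positive result for unbounded order depends on a theorem of Horowitz (1978) on the Krzy\.z problem for zero-free analytic functions. It shows that a causal AR filter cannot concentrate its response at one late lag.

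Section 2 states the theorems and defines the tests. Section 3 gives examples and lists the limitations. The proofs are in the Appendix.

\section{Theoretical Results}

\subsection{Preliminaries}

Let $\{Z_t\}$ be i.i.d.\ with law $F$. All noise laws are assumed to satisfy $E\log(1+|Z_t|)<\infty$. An AR process is the stationary solution of
\begin{equation}\label{e:ar}
\phi(B)Y_t=\mu+\sigma Z_t,\qquad \mu\in\R,\quad\sigma\ne0,
\end{equation}
where $B$ is the backshift operator and $\phi$ is a real polynomial with $\phi(0)=1$ and no zeros on the unit circle. We write $Q_\theta$ for its law, with $\theta=(\phi,\mu,\sigma)$. The process is causal if $\phi$ has no zeros in the unit disc, and non-causal otherwise. We use four classes of laws:
\begin{itemize}
\item $\cC_p(F)$, the causal processes (\ref{e:ar}) of order at most $p$;
\item $\cC(F)=\bigcup_p\cC_p(F)$, in which the order is arbitrary;
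\item $\cC_p=\bigcup_F\cC_p(F)$, in which the noise is arbitrary;
\item $\cN(F)$, the non-causal processes (\ref{e:ar}) of all orders.
\end{itemize}
A test $T_n$ is a measurable function of $Y_1,\ldots,Y_n$ with values in $[0,1]$. The total variation distance between the laws of $(Y_1,\ldots,Y_n)$ under $P$ and $Q$ is written $\|P-Q\|_n$.

Recall that $F$ is self-decomposable if, for each $0<r<1$, $Z_1$ has the law of $rZ_1+\xi$ for some independent $\xi$. Stable laws, among which we count the Gaussian, have this property.

\begin{theorem}\label{t:neg}
Let $F$ be nondegenerate and self-decomposable, let $Q\in\cN(F)$, and let $p_n-2n\to\infty$. Then there are $P_n\in\cC_{p_n}$ with $\|P_n-Q\|_n\to0$. If $F$ is stable, one can take $P_n\in\cC_{p_n}(F)$. In that case, for every $n$ and every test,
\[
E_QT_n\le\sup_{P\in\cC(F)}E_PT_n .
\]
\end{theorem}

The main result shows that, within the domains of attraction, no other noise type behaves in this way.

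\begin{theorem}\label{t:iff}
Let $F$ have a density and lie in the domain of attraction of an $\alpha$-stable law, $0<\alpha\le2$. There are tests $T_n$ such that
\[
\sup_{P\in\cC(F)}E_PT_n\to0\qquad\text{and}\qquad E_QT_n\to1\ \text{ for every }Q\in\cN(F)
\]
if and only if $F$ is not stable.
\end{theorem}

A bound on the order can replace knowledge of the noise.

\begin{theorem}\label{t:order}
Let $\log n\le p_n\le n/2$. The tests $T_n^*$ of Section 2.2, which depend only on $n$ and $p_n$, satisfy
\[
\sup_{P\in\cC_{p_n}}E_PT_n^*=O(n^{-1/2}).
\]
Suppose $F$ has a continuous density $f$ such that, for some positive $c,C,\alpha$,
\begin{equation}\label{e:tail}
c(1+|z|)^{-1-\alpha}\le f(z)\le C(1+|z|)^{-1-\alpha},\qquad z\in\R .
\end{equation}
If $\alpha<2$ and $p_n=o(n)$, or if $\alpha\ge2$ and $p_n=o(n/\log n)$, then $E_QT_n^*\to1$ for every $Q\in\cN(F)$.
\end{theorem}

The condition $p_n\ge\log n$ loses nothing, because $\cC_p$ increases with $p$. Stable laws with $\alpha<2$ and skewness $|\beta|<1$ satisfy (\ref{e:tail}). For them, Theorems \ref{t:neg} and \ref{t:order} show that testability is lost at orders proportional to the sample size.

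\subsection{Goodness-of-fit testing}

The test for Theorem \ref{t:iff} rejects causality when some non-causal model fits well. It is a distributional distance test of the kind studied for finite alphabets by Ryabko (2012). Fix $1$-Lipschitz functions $w_m:\R^m\to[0,1]$, $m\ge1$, whose expectations determine weak convergence of probability laws on $\R^{\mathbb N}$. Put
\[
\Delta_n(\theta)=\sum_{m=1}^n2^{-m}\left|\frac1{n-m+1}\sum_{t=0}^{n-m}w_m(Y_{t+1},\ldots,Y_{t+m})-E_{Q_\theta}w_m\right|.
\]
For $J\ge3$, let $\Theta_J$ be the compact set of non-causal parameters with $\deg\phi\le J$, $|\mu|\le J$, $1/J\le|\sigma|\le J$, and $1/J\le|\phi|\le J$ on the unit circle. The test rejects when
\begin{equation}\label{e:test}
\min_{\theta\in\Theta_J}\Delta_n(\theta)\le n^{-1/4},
\end{equation}
where $J=J_n\to\infty$ sufficiently slowly.

The test for Theorem \ref{t:order} rejects when every filter of order $p=p_n$ leaves residuals that depend on the fitted values or on recent observations. For $a\in\R^{p+1}$ and $p<t\le n$, let
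\[
x_t=(1,Y_{t-1},\ldots,Y_{t-p})^T,\qquad L_t(a)=a^Tx_t .
\]
Put $m=\lfloor\log n\rfloor$ and $K_n=n^{\log n}$. A grid interval is any interval, bounded or not, whose finite endpoints lie in $\{j/n:|j|\le n^2\}\cup\{\pm2^j:0\le j\le n\}$. Call $a$ \emph{acceptable} if $\max_t|L_t(a)|\le3K_n$ and there is a law $H$, having $0$ as a median, such that
\begin{equation}\label{e:acc}
\left|\sum_{t=p+1}^n\big[1\{Y_t-L_t(a)\in I\}-H(I)\big]\,1\{(L_t(a),Y_{t-1},\ldots,Y_{t-m})\in R\}\right|\le n^{2/3}
\end{equation}
for every grid interval $I$ and every product $R$ of grid intervals. Set $T_n^*=1$ if $\max_{t\le n}|Y_t|\le K_n$ and no $a$ is acceptable, and $T_n^*=0$ otherwise. Only finitely many values of $H$ enter, so the rejection region is semialgebraic and hence measurable.

\section{Examples}

The size simulations of Cui, Wu and Fisher (2012) use the non-causal model
\[
(1-0.8B)(1-2B)Y_t=Z_t .
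\]
For $\alpha$-stable noise symmetric about zero, the construction behind Theorem \ref{t:neg} gives the causal model
\[
(1-0.8B)(1-0.5B^{k-1})(1-rB^k)X_t=-0.5(1-r^\alpha)^{1/\alpha}Z_t .
\]
As $r\uparrow1$, this process becomes periodic with period $k$, and $B^{k-1}$ acts as the forward shift. If $k-n$ is large and $r$ is close enough to one, a sample of size $n$ has almost the same law under the two models. In particular, residual diagnostics for the non-causal AR(2) model accept it about equally often in both cases.

Student's $t_\nu$ law is self-decomposable (Halgreen, 1979), satisfies (\ref{e:tail}) with $\alpha=\nu$, and is stable only for $\nu=1$. If $\nu$ is known, causality is therefore testable without an order bound exactly when $\nu\ne1$. If the null hypothesis leaves both the order and the noise law free, then no test has power above its size against a non-causal $t_\nu$ autoregression, for any $\nu$.

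The results have three limitations. Orders proportional to $n$ and at most $2n+O(1)$ are not decided. Size is controlled uniformly, but consistency is proved for each fixed alternative. Finally, the tests are designed to settle existence: the sequence $J_n$ comes from a compactness argument, and we make no claim about computing cost or small-sample power.

\section{Appendix}

Propositions \ref{p:zero}--\ref{p:linnik} are used for Theorem \ref{t:iff}, and Propositions \ref{p:det} and \ref{p:lln} for Theorem \ref{t:order}. The constants $c$ and $C$ may change from line to line. For a Laurent series $g=\sum g_jz^j$ we write $\|g\|_\alpha=(\sum|g_j|^\alpha)^{1/\alpha}$. Thus $\|g\|_2$ is the $L^2$ norm for normalized Lebesgue measure on the unit circle. Convergence in measure also refers to the circle.

We use the factorization of Breidt et al.\ (1991). Let $\phi(B)Y_t=Z_t$, where $\phi$ has degree $d$ and $s\ge1$ zeros in the disc. Write $\phi=\phi^\dagger\phi^*$, where $\phi^*$ carries those zeros and $\phi^*(0)=1$. Put $U_t=\phi^*(B)Y_t$ and $V_t=\phi^\dagger(B)Y_t$. Then $U_t$ is $Z_t$ plus a combination of earlier innovations, and $V_t$ is a nonzero multiple of $Z_{t+s}$ plus a combination of later ones. The coefficients decay geometrically. For $n\ge d$, the map
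\begin{equation}\label{e:bij}
(Y_1,\ldots,Y_n)\mapsto(U_{s+1},\ldots,U_d;\ Z_{d+1},\ldots,Z_n;\ V_{n-s+1},\ldots,V_n)
\end{equation}
is a linear bijection, and the three blocks are independent.

We also use the theorem of Horowitz (1978): \emph{if $g$ is analytic and $0<|g|\le1$ in the unit disc, then $|g_k|\le0.9999$ for every $k\ge1$.}

\begin{proposition}\label{p:zero}
Let $\phi$ be a non-causal AR polynomial. Let $\psi_n$ be analytic and zero-free on the closed unit disc, with $\sup_n\|\psi_n\|_2<\infty$, and let $k_n\ge0$ be integers. Then $\phi\psi_n-z^{k_n}$ does not tend to zero in measure.
\end{proposition}

\begin{proof}
Suppose it does. Being bounded in $L^2$, it then tends to zero in $L^1$. Cauchy's formula at a zero $\lambda\ne0$ of $\phi$ in the disc gives $\lambda^{k_n}\to0$. Hence $k_n\to\infty$.

Let $\lambda_1,\ldots,\lambda_d$ be the zeros of $\phi$, of which $s$ lie in the disc. For an integer $J$ and $\zeta=e^{2\pi i/J}$,
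\[
\prod_{j=0}^{J-1}\phi(\zeta^jz)=\prod_{l=1}^d(1-z^J/\lambda_l^J)=A_Jz^{Js}(1+\rho_J(z)),
\]
where $A_J\neq0$ is a constant and $\rho_J\to0$ uniformly on the circle as $J\to\infty$. Fix a large $J$, and let $\Psi_n$ be $A_J\prod_j\psi_n(\zeta^jz)$ times a suitable constant of modulus one. Then
\[
z^{-J(k_n-s)}\Psi_n\to(1+\rho_J)^{-1}\quad\text{in measure}.
\]
Since $\log^+|\Psi_n|$ is bounded in $L^4$, it converges in $L^2$ to $\log^+(1/|1+\rho_J|)$.

Now let $J$ grow slowly with $n$. We obtain zero-free functions $\Psi_n$ and integers $l_n\ge1$ such that $z^{-l_n}\Psi_n\to1$ in measure and $u_n=\log^+|\Psi_n|\to0$ in $L^2$. The conjugate functions $\tilde u_n$ also tend to zero in $L^2$. Multiply $\Psi_n$ by the outer function with boundary values $e^{-u_n-i\tilde u_n}$. The product $g_n$ satisfies $0<|g_n|\le1$ in the disc, and $z^{-l_n}g_n\to1$ in measure. Its $l_n$th coefficient therefore tends to one, contrary to Horowitz's theorem.
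\end{proof}

In the next three propositions, $F$ has a density and lies in the domain of attraction of an $\alpha$-stable law. Let $\hat F$ be its characteristic function, and let $\Lambda=-\log|\hat F|\in[0,\infty]$. A \emph{phase} is a function $e^{icu}$ with $c$ real. For a characteristic function $\Phi$ on $\R^m$ and a fixed integer $N\ge2$, put
\[
D(u)=N\log\Phi(u)-\log\Phi(N^{1/\alpha}u),\qquad\delta_\Phi(u,w)=D(u+w)-D(u)-D(w),
\]
using continuous logarithms where they exist. A zero-free $\Phi$ is $\alpha$-stable exactly when $\delta_\Phi\equiv0$ for every $N$. Here and below, $\alpha$-stable characteristic functions may be degenerate.

By assumption, $n\log\hat F(u/a_n)-iu\beta_n$ converges locally uniformly to a stable exponent, for some $\beta_n$ and some $a_n\to\infty$ with $a_{n+1}/a_n\to1$. Hence, as $x\to0$,
\begin{equation}\label{e:rv}
\Lambda(xu)/\Lambda(x)\to|u|^\alpha,\qquad\delta_{\hat F}(xu,xw)=o(\Lambda(x)),
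\end{equation}
uniformly for bounded $u$ and $w$. Since $F$ has a density, $\Lambda(x)\to\infty$ as $|x|\to\infty$, and $\Lambda(x)\ge cx^2$ on bounded sets. Potter's bound gives $\Lambda(xy)\le C|y|^{\alpha/2}\Lambda(x)$ for bounded $x$ and small $y$. Consequently, if $\sum_j\Lambda(u_nc_{nj})$ is bounded for some $u_n$ bounded away from $0$ and $\infty$, then
\begin{equation}\label{e:bd}
\sum_jc_{nj}^2\le C,\qquad\sum_j\Lambda(uc_{nj})\le C|u|^{\alpha/2}\quad\text{for small }u,
\end{equation}
uniformly in $n$.

Call a random characteristic function $M$ on $\R$ \emph{stable in law} if, for each $N$ and independent copies $M_1,\ldots,M_N$,
\begin{equation}\label{e:S}
M_1(u)\cdots M_N(u)\stackrel{D}{=}M(N^{1/\alpha}u)e^{id_Nu}
\end{equation}
as random functions, with $d_N$ a constant. Two functions are \emph{equivalent} if they agree, up to a phase, in some neighbourhood of zero.

\begin{proposition}\label{p:random}
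Let $M$ be stable in law.

(a) We have $\liminf_{u\downarrow0}\Var\big(|M(u)|^{1/\Lambda(u)}\big)=0$.

(b) If $M$ lies in one equivalence class with positive probability, then almost surely $M$ equals a nonrandom $\alpha$-stable characteristic function times a random phase.
\end{proposition}

\begin{proof}
(a) By (\ref{e:S}) and continuity in $u$, we have $E|M(u)|^\lambda=\exp\{-u^\alpha\kappa(\lambda)\}$ for $u,\lambda>0$, where $\kappa$ is finite, nonnegative and nondecreasing. Suppose the variance is at least $c>0$ for all small $u$. Put $\lambda=1/\Lambda(u)$, $x=u^\alpha\kappa(\lambda)$ and $y=u^\alpha\kappa(2\lambda)$. Then $e^{-y}-e^{-2x}\ge c$, so
\[
x\le y\le\log(1/c),\qquad 2x-y\ge c .
\]
It follows that $x\ge c$, and that $\kappa(2\lambda)\le(2-c')\kappa(\lambda)$ for some $c'>0$ and all large $\lambda$. Thus $\kappa(\lambda)=O(\lambda^{1-\eta})$ for some $\eta>0$. By regular variation, $x=O(u^\alpha\Lambda(u)^{\eta-1})\to0$, a contradiction.

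(b) The classes of continuous functions with value one at zero form a torsion-free abelian group under multiplication, and dilation is an automorphism. Let $q>0$ be the largest probability with which $M$ lies in one class. By (\ref{e:S}), $M_1M_2$ also lies in some class $x$ with probability $q$. Since $P(M_1M_2\in x\mid M_2)\le q$, equality holds almost surely. Only finitely many classes have probability $q$, so the class of $M_2$ has a finite support $\mathcal E$. Now (\ref{e:S}) gives $|\mathcal E\cdot\mathcal E|=|\mathcal E|$, while $|\mathcal E\cdot\mathcal E|\ge2|\mathcal E|-1$ in a torsion-free abelian group. Hence $M$ is almost surely equivalent to one characteristic function $G_0$.

By (\ref{e:S}), $G_0(u)=G_0(2^{-1/\alpha}u)^2e^{icu}$ near zero for some $c$. Define $G_{j+1}(u)=G_j(2^{-1/\alpha}u)^2e^{icu}$. On every bounded interval these functions are eventually equal. Their limit $G$ is a zero-free characteristic function equivalent to $G_0$. For $N=2^j$, $G(N^{-1/\alpha}u)$ equals $G(u)^{1/N}$ up to a phase.

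Up to a phase, $M$ has the law of $\prod_{l\le N}M_l(N^{-1/\alpha}u)$. Fix $T$ and a dyadic $\rho\in(0,1)$. As $N=2^j\to\infty$, each factor equals $G^{1/N}$ times a phase on $[-T,T]$ with probability tending to one. So, with probability tending to one, at least $\rho N$ factors do. Dividing the product by $G^\rho$ then leaves a function that agrees on $[-T,T]$ with a characteristic function. Hence $M/G^\rho$ almost surely satisfies the positive definiteness inequalities for points of $[-T/2,T/2]$. Let $T\to\infty$ and $\rho\uparrow1$. By Bochner's theorem, $M/G$ is a characteristic function. It has modulus one near zero, so it is a phase. Finally, (\ref{e:S}) shows that $G$ is $\alpha$-stable.
\end{proof}

An exchangeable sequence is conditionally i.i.d. We call the random characteristic function of its conditional law its \emph{directing function}. We use the following subsequence theorem (Aldous, 1985, Section 8): \emph{every tight sequence of random variables has a subsequence $(X_{t_r})$ such that $(X_{t_{r+1}},X_{t_{r+2}},\ldots)$ converges in law, as $r\to\infty$, to an exchangeable sequence.}

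\begin{proposition}\label{p:limit}
Let $X^{(n)}_t=\mu_n+\sum_jc_{nj}Z_{t-j}$, with geometrically decaying coefficients for each $n$. Suppose $X^{(n)}\to X$ in finite-dimensional distributions. Along a subsequence, the following hold.

(a) For each $i$, the coefficient of $i$th largest modulus converges to a limit $b_i$. The series $S=\sum_i(b_iZ_i-\beta_i)$ converges for suitable constants $\beta_i$.

(b) There are times $t_r$ with $t_{r+1}-t_r\to\infty$, and integers $r_n\to\infty$, such that $(X_{t_{r+l}})_{l\ge1}$ and $(X^{(n)}_{t_{r_n+l}})_{l\ge1}$ converge in law to the same exchangeable sequence $\tilde X$.

(c) The directing function of $\tilde X$ has the law of $\hat SM$, where $\hat S$ is the characteristic function of $S$ and $M$ is stable in law.
\end{proposition}

\begin{proof}
Tightness gives (\ref{e:bd}). Let $j_{n1},j_{n2},\ldots$ be the positions of the largest coefficients, in decreasing order of modulus. Pass to a subsequence along which each $c_{n,j_{ni}}$ converges and each $|j_{ni}-j_{ni'}|$ is bounded or tends to infinity. By Fatou's lemma, $\sum_i\Lambda(ub_i)\le C|u|^{\alpha/2}$ near zero. So the symmetrized series converges, which gives (a).

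Apply the subsequence theorem to $(X_{2^r})_{r\ge1}$. Then (b) holds whenever $r_n\to\infty$ slowly enough. Write $t_{nl}=t_{r_n+l}$. For $l\ne l'$, we can also make $|t_{nl}-t_{nl'}|$ diverge more slowly than each divergent sequence $|j_{ni}-j_{ni'}|$. Then, for any two distinct pairs $(i,l)$, the indices $t_{nl}-j_{ni}$ are eventually distinct.

Fix $m$, and write $(X^{(n)}_{t_{nl}})_{l\le m}$ as a constant plus $\sum_j\mathbf c_{nj}Z_j$ with $\mathbf c_{nj}\in\R^m$. All coefficients other than the $I$ largest are $O(I^{-1/2})$. Hence, for $j=t_{nl}-j_{ni}$, the vector $\mathbf c_{nj}$ tends to $b_i$ times the $l$th unit vector. Collect these terms for $l\le m$ and $i\le I_n$, where $I_n\to\infty$ slowly. After centering, their sum converges to a vector of $m$ independent copies of $S$.

The remainder is independent of this sum and is tight. Its coefficient vectors tend to zero uniformly. By (\ref{e:rv}) and (\ref{e:bd}), they satisfy $\sum_j\Lambda(|\mathbf c_{nj}|_\infty)\le C$. By (\ref{e:rv}) again, its characteristic function $\Phi_n$ is eventually bounded away from zero on each bounded set, and
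\[
\delta_{\Phi_n}(u,w)=\sum_j\delta_{\hat F}(u^T\mathbf c_{nj},w^T\mathbf c_{nj})\to0 .
\]
Thus $(\tilde X_1,\ldots,\tilde X_m)$ has characteristic function $\Phi^{(m)}(u)\prod_l\hat S(u_l)$, with $\Phi^{(m)}$ $\alpha$-stable.

This identity determines $\Phi^{(m)}$ near zero, and stability then determines it everywhere. So the $\Phi^{(m)}$ are consistent and invariant under permutations. By de Finetti's theorem, $\Phi^{(m)}(u)=E\prod_lM(u_l)$ for a random characteristic function $M$. These expectations determine the law of $M$. Therefore stability of the $\Phi^{(m)}$ gives (\ref{e:S}), and (c) follows.
\end{proof}

The next statement is a characterization of Linnik type; see Kagan et al.\ (1973) for that theory. We prove the form needed here.

\begin{proposition}\label{p:linnik}
Let $S=\sum_i(b_iZ_i-\beta_i)$ converge, with $|b_1|\ge|b_2|\ge\cdots$. Suppose $\hat F=\hat SG$, where $G$ is $\alpha$-stable. If $F$ is not stable, then $|b_1|=1$, $b_i=0$ for $i\ge2$, and $G$ is a phase.
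\end{proposition}

\begin{proof}
We have $\Lambda(u)=\sum_i\Lambda(b_iu)-\log|G(u)|$. By (\ref{e:rv}), $|b_1|\le1$, and $|b_1|=1$ forces the other two conclusions.

Suppose $|b_1|<1$. At a smallest positive zero of $\hat F$, every term on the right would be finite, and the series would converge by (\ref{e:rv}). So $\hat F$ has no zeros, and $\delta_{\hat F}(u,w)=\sum_i\delta_{\hat F}(b_iu,b_iw)$. Iterate $k$ times, and write $b_{\mathbf i}=b_{i_1}\cdots b_{i_k}$. Since $|b_{\mathbf i}|\le|b_1|^k$, (\ref{e:rv}) gives, as $k\to\infty$,
\[
|\delta_{\hat F}(u,w)|\le\sum_{\mathbf i}|\delta_{\hat F}(b_{\mathbf i}u,b_{\mathbf i}w)|\le o(1)\sum_{\mathbf i}\Lambda(b_{\mathbf i})\le o(1)\Lambda(1).
\]
Hence $\delta_{\hat F}\equiv0$ for every $N$, and $F$ is stable.
\end{proof}

In the next two propositions, $F$, $p=p_n$ and $Q$ satisfy the conditions for consistency in Theorem \ref{t:order}, and $Y$ has law $Q$. We absorb $\mu$ and $\sigma$ into $F$. For $0<\varepsilon<1$, put $b=\lfloor\varepsilon n\rfloor$ and
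\[
D_n=\log\det\sum_{p<t\le n}x_tx_t^T-\log\det\sum_{p<t\le b}x_tx_t^T,
\]
with $D_n=\infty$ if the second matrix is singular.

\begin{proposition}\label{p:det}
For each fixed $\varepsilon$, $D_n/n\to0$ in probability.
\end{proposition}

\begin{proof}
First let $\alpha<2$. Since $P(|Y_t|>x)\le Cx^{-\alpha}$, truncation and Markov's inequality give $\sum_{t\le n}Y_t^2=O_P(n^{2/\alpha})$. By Hadamard's inequality, the first logarithm in $D_n$ is at most $(2p/\alpha)\log n+O_P(p)$.

Put $z_t=\phi(B)x_t=(\phi(1),Z_{t-1},\ldots,Z_{t-p})^T$. In the order of positive semidefinite matrices,
\[
\sum_{p<t\le b}x_tx_t^T\ge c\sum_{p+d<t\le b}z_tz_t^T .
\]
Let $h=\rho n^{1/\alpha}$, and let $\tau$ be the first $t>p+d$ with $h<Z_t\le2h$. For large $n$, the probability that $\tau\le b-p$ is at least $1-\exp(-c\varepsilon\rho^{-\alpha})$. This is close to one if $\rho$ is small.

The determinant with rows $z_\tau^T,\ldots,z_{\tau+p}^T$ equals $\phi(1)\ne0$ times a monic polynomial of degree $p$ in $Z_\tau$. Given $\tau$ and all the other innovations, $Z_\tau/h$ has a bounded density on $[1,2]$. So the conditional mean of $\log^+(1/|Z_\tau/h-\lambda|)$ is bounded uniformly over complex $\lambda$. Factoring the polynomial shows that the logarithm of its modulus is at least $p\log h-O_P(p)$. The second logarithm in $D_n$ is therefore at least $(2p/\alpha)\log n-O_P(p)$, and $D_n=O_P(p)$.

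For $\alpha\ge2$, take $h=1$ and use $\sum_{t\le n}Y_t^2=O_P(n^2)$. This gives $D_n=O_P(p\log n)$.
\end{proof}

Let $g$ be the density of $(V_1,\ldots,V_s)$. This vector is an invertible linear image of $s$ innovations plus an independent vector. By (\ref{e:tail}), $g$ is continuous and bounded, and $g(v)\ge c(1+|v|)^{-s(1+\alpha)}$. By (\ref{e:bij}), for $t>d$ the conditional density of $Y_t$ given $Y_1,\ldots,Y_{t-1}$ is
\begin{equation}\label{e:kernel}
k(Y_t\mid\mathbf y_t)=c\,f(\phi^*(B)V_t)\,\frac{g(V_{t-s+1},\ldots,V_t)}{g(V_{t-s},\ldots,V_{t-1})},\qquad\mathbf y_t=(Y_{t-1},\ldots,Y_{t-d}).
\end{equation}
By Scheff\'e's lemma, $\mathbf y\mapsto k(\cdot\mid\mathbf y)$ is continuous in $L^1$.

\begin{proposition}\label{p:lln}
Let $w(y,l,\mathbf y)$ be bounded and Lipschitz, and put $\bar w(l,\mathbf y)=\int w(y,l,\mathbf y)k(y\mid\mathbf y)\,dy$. Then, with $\sup\emptyset=0$,
\[
\sup_{a\ \mathrm{acceptable}}\frac1n\left|\sum_{t=p+1}^n\big[w(Y_t,L_t(a),\mathbf y_t)-\bar w(L_t(a),\mathbf y_t)\big]\right|\to0\quad\text{in probability}.
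\]
\end{proposition}

\begin{proof}
We describe the fitted values by a short code. The argument combines the determinant bound for recursive least squares (Lai and Wei, 1982) with the device of recording a predictor's mistakes (Ben-David et al., 2009).

Assume that $|w|\le1$ and that $w$ is $1$-Lipschitz. Fix $0<\eta<1$. A \emph{code} is an integer sequence $(c_t)_{p<t\le n}$, and its \emph{weight} is $\sum_t\log(1+|c_t|)$. A code defines predictions $\ell_t$ as follows. For $t\le b$, record the pair $(x_t,\eta c_t)$. For $t>b$, let $\ell_t$ be the prediction at $x_t$ of the minimum norm least squares fit to the pairs recorded so far. If $c_t\ne0$, also record $(x_t,\ell_t+\eta c_t)$. For a fixed code, $\ell_t$ depends only on $Y_1,\ldots,Y_{t-1}$.

Choose $\lambda>1$ with $\sum_{j\in\mathbb Z}(1+|j|)^{-\lambda}\le e^{\eta^2/32}$, and put $\gamma=\eta^2/(32\lambda)$. At most $e^{\lambda\gamma n}e^{\eta^2n/32}=e^{\eta^2n/16}$ codes have weight at most $\gamma n$. For each code, Azuma's inequality shows that
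\begin{equation}\label{e:az}
\Big|\sum_{b<t\le n}[w(Y_t,\ell_t,\mathbf y_t)-\bar w(\ell_t,\mathbf y_t)]\Big|\le\eta n
\end{equation}
fails with probability at most $2e^{-\eta^2n/8}$. So, with probability tending to one, (\ref{e:az}) holds for all codes of weight at most $\gamma n$.

Given an acceptable $a$, write $L_t=L_t(a)$. Let $c_t$ be a nearest integer to $L_t/\eta$ for $t\le b$, and to $(L_t-\ell_t)/\eta$ for $t>b$. Let $\mathcal K$ be the set of $t>b$ with $c_t\neq0$, and let $K=|\mathcal K|$. Every recorded response is within $\eta/2$ of $a^Tx_t$. So the final residual sum of squares is at most $(b+K)\eta^2/4$.

For $t\in\mathcal K$, put $h_t=x_t^TA^{-1}x_t$, where $A$ is the current Gram matrix; it is invertible when $D_n<\infty$. Recording the pair multiplies $\det A$ by $1+h_t$, and it adds $\eta^2c_t^2/(1+h_t)$ to the residual sum of squares. Hence
\[
\sum_{t\in\mathcal K}\log(1+h_t)\le D_n,\qquad\sum_{t\in\mathcal K}\frac{c_t^2}{1+h_t}\le\frac{b+K}4 .
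\]
At most $D_n/\log2$ of these times have $h_t>1$, and at most $(b+K)/2$ have $h_t\le1$. Thus $K\le b+3D_n$. Since $\log(1+c^2)\le\log(1+h)+c^2/(1+h)$, the times $t>b$ contribute at most $b+2D_n$ to the weight.

For the earlier times, apply (\ref{e:acc}) with $I=[0,\infty)$ and the event $L_t>2^j$, and then with the signs reversed. Since $0$ is a median of $H$,
\begin{equation}\label{e:tight}
\#\{t:|L_t|>2^j\}\le2\,\#\{t:|Y_t|>2^j\}+4n^{2/3},\qquad0\le j\le n .
\end{equation}
Sum this over $j_0\le j\le\log_2(3K_n)$, and use $|c_t|\le2|L_t|/\eta$. The times $t\le b$ contribute at most
\[
b\{j_0+1+\log(2/\eta)\}+2\sum_{t\le n}\#\{j\ge j_0:|Y_t|>2^j\}+O(n^{2/3}\log^2n)
\]
to the weight. Choose $j_0$ large and then $\varepsilon<\eta$ small. By the ergodic theorem and Proposition \ref{p:det}, with probability tending to one the code of every acceptable $a$ has weight at most $\gamma n$.

At unrecorded times, $|L_t-\ell_t|\le\eta/2$. By (\ref{e:az}), the sum in the proposition is therefore at most $2\eta n+4(b+K)\le10\eta n+12D_n$ in modulus. Since $\eta$ is arbitrary, the result follows.
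\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Absorb $\mu$ and $\sigma$ into $F$. A nondegenerate self-decomposable law has a density (Sato, 1999, Theorem 27.13).

\emph{Step 1: a periodic approximation.} Let $k=n+2l$, where $l=l_n\to\infty$. Let $Z^\circ$ be the $k$-periodic sequence that agrees with $Z$ for $1-l\le t\le n+l$, and put $Y^\circ=\phi(B)^{-1}Z^\circ$. Apply (\ref{e:bij}) to $Y$ and to $Y^\circ$. The middle blocks coincide. Put $\zeta=(Z_{s+1},\ldots,Z_d,Z_{n+1},\ldots,Z_{n+s})^T$. The two outer blocks together have the form $A\zeta+R$ for $Y$, and $A^\circ\zeta+R^\circ$ for $Y^\circ$. Here $A$ is invertible and does not depend on $n$, while $R$ and $R^\circ$ are functions of the other innovations.

By geometric decay and the logarithmic moment, $A^\circ\to A$ and $R^\circ-R\to0$ in probability. Condition on the other innovations. Since $\zeta$ has a density, and invertible affine maps act continuously on $L^1$, the total variation distance between $(Y_t)_{1\le t\le n}$ and $(Y_t^\circ)_{1\le t\le n}$ tends to zero.

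\emph{Step 2: a causal polynomial.} Write $\gamma(z)=z^{-s}\phi(z)=c_0\phi^\dagger(z)\chi(1/z)$, where $c_0\ne0$ is real and $\chi$ is a real polynomial without zeros in the closed disc. For large $K$, the function $h_0=Kc_0\phi^\dagger/\chi$ is zero-free on the closed disc, and $\gamma/h_0=|\chi|^2/K\in(0,1)$ on the circle. So some Taylor polynomial $h$ of $h_0$ is zero-free on the closed disc and satisfies $|\gamma-h|<|h|$ on the circle. By Rouch\'e's theorem, for $k\ge s$ the polynomial
\[
\gamma_k=h+z^k(\gamma-h)
\]
has no zeros in the closed disc. It equals $\gamma$ at the $k$th roots of unity. Its degree is at most $k+D$, with $D$ depending only on $\phi$.

\emph{Step 3: a causal process.} Fix $k$. For $0<r<1$, let $W_t=rW_{t-k}+\xi_t$ be stationary, with i.i.d.\ $\xi_t$ as in the definition of self-decomposability. Any $k$ consecutive values of $W$ are i.i.d.\ with law $F$. The process $X=\gamma_k(B)^{-1}W$ satisfies $(1-rB^k)\gamma_k(B)X_t=\xi_t$, so its law lies in $\cC_{2k+D}$. If $F$ is stable, $\xi_t$ has the law of $(1-r^\alpha)^{1/\alpha}Z_t$ plus a constant, and the law of $X$ lies in $\cC_{2k+D}(F)$.

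As $r\uparrow1$, $\xi_t\to0$ in probability, so $W\to Z^\circ$ in law. A filter acts on $k$-periodic sequences through its values at the $k$th roots of unity. Hence $X$ converges in law to $\gamma(B)^{-1}Z^\circ=B^sY^\circ$, which has the law of $Y^\circ$.

Suppose $F$ is stable. The characteristic function of $(X_1,\ldots,X_k)$ has modulus $e^{-N_r(u)}$, with $N_r$ homogeneous of degree $\alpha$. The limit vector is an invertible circulant image of $k$ innovations. By uniform convergence on the unit sphere, $N_r(u)\ge c|u|^\alpha$ for $r$ near one. Fourier inversion and Scheff\'e's lemma now give convergence in total variation.

For general $F$, first convolve it with a Cauchy law of small scale. The result is self-decomposable, and the Cauchy component supplies the same integrable bound. As that scale tends to zero, the law of the $k$ innovations defining $Y^\circ$ converges in total variation to the original one.

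Finally, take $l_n=\lfloor(p_n-2n-D)/4\rfloor$, and choose each approximation in Step 3 with error at most $1/n$. This gives $P_n$. The last assertion follows because $\|P_m-Q\|_n\le\|P_m-Q\|_m\to0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
The stable case follows from Theorem \ref{t:neg}. Suppose $F$ is not stable.

Under a fixed $Q_\theta$, truncation of the moving average shows that the absolute autocovariances of $w_m(Y_{t+1},\ldots,Y_{t+m})$ sum to $O(m)$. Hence $E_{Q_\theta}\Delta_n(\theta)=O(n^{-1/2})$, and the test is consistent for any $J_n\to\infty$. By a diagonal argument, it remains to show that, for fixed $J$, the event $A_n$ in (\ref{e:test}) has probability tending to zero uniformly on $\cC(F)$.

Suppose instead that $P_n(A_n)\ge\varepsilon>0$ along a subsequence, with $P_n\in\cC(F)$. Under $P_n$, the process is a constant plus $\psi_n(B)Z_t$, where $\psi_n$ is analytic and zero-free on the closed disc. We pass to further subsequences freely.

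\emph{Step 1: a limit process.} Let $\hat\theta_n$ be a measurable minimizer in (\ref{e:test}). Its conditional law given $A_n$ converges to a law $\pi$ on $\Theta_J$. Let $\tau$ be independent and uniform on $\{0,\ldots,n-1\}$. Let $\bar P_n$ be the conditional law of $(Y_{\tau+t})_{t\ge1}$ given $A_n$. By stationarity, $P_n\ge\varepsilon\bar P_n$. By the definition of $A_n$ and the weak continuity of $\theta\mapsto Q_\theta$, $\bar P_n$ converges weakly to $\bar Q=\int Q_\theta\,\pi(d\theta)$.

In particular, $P_n(|Y_1|\le K)\ge\varepsilon/2$ for some $K$. Esseen's concentration inequality,
\[
P(|Y_1|\le K)\le CK\int_{-1/K}^{1/K}|Ee^{iuY_1}|\,du,
\]
then yields $u_n\in[c,1/K]$ for which $\sum_j\Lambda(u_n\psi_{nj})$ is bounded. By (\ref{e:bd}), $\|\psi_n\|_2$ is bounded and the symmetrized laws of $Y_1$ are tight. Together with $P_n(|Y_1|\le K)\ge\varepsilon/2$, this makes $P_n$ tight. So $P_n$ converges weakly to a law $P\ge\varepsilon\bar Q$.

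\emph{Step 2: only finitely many filters occur.} For a polynomial $v$, apply Proposition \ref{p:limit} to $v(B)Y$ under $P_n$. Let $G_\theta$ be the characteristic function of $v(B)Y_t$ under $Q_\theta$. Under each $Q_\theta$, values at widely separated times are asymptotically independent. So the law of $\tilde X$ dominates $\varepsilon$ times the corresponding mixture of i.i.d.\ laws. The directing function is a measurable function of the sequence, and therefore
\begin{equation}\label{e:dom}
\text{law of }\hat SM\ \ge\ \varepsilon\times(\text{law of }G_\theta\text{ when }\theta\sim\pi).
\end{equation}
By (\ref{e:rv}) and Potter's bound, $|G_\theta(u)|^{1/\Lambda(u)}\to e^{-q_v(\theta)}$ as $u\downarrow0$, where $q_v(\theta)=\|\sigma v/\phi\|_\alpha^\alpha$. Since $\hat S$ is nonrandom and $|\hat S|\le1$, (\ref{e:dom}) gives
\[
\liminf_{u\downarrow0}\Var\big(|M(u)|^{1/\Lambda(u)}\big)\ge\varepsilon\Var_\pi\big(e^{-q_v(\theta)}\big).
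\]
By Proposition \ref{p:random}(a) and continuity, $q_v$ is constant on the support of $\pi$. This holds for every $v$.

For $\theta$ and $\theta'$ in the support, take $v=\phi$ and $v=\phi'$. We get $\|\phi/\phi'\|_\alpha=|\sigma/\sigma'|$ and $\|\phi'/\phi\|_\alpha=|\sigma'/\sigma|$. Since $\alpha\le2$,
\[
1\le\|\phi/\phi'\|_2\,\|\phi'/\phi\|_2\le\|\phi/\phi'\|_\alpha\,\|\phi'/\phi\|_\alpha=1 .
\]
Equality in the Cauchy--Schwarz inequality makes $|\phi'/\phi|$ constant on the circle. So the zeros of $\phi'$ lie among those of $\phi$ and their reflections. Only finitely many pairs $(\phi',\sigma')$ are possible, and one of them, say $(\phi,\sigma)$, has positive $\pi$-probability.

\emph{Step 3: the residual filter is a delay.} Take $v=\phi/\sigma$ for this pair, so that the filter in Proposition \ref{p:limit} is $c_n=\phi\psi_n/\sigma$. By (\ref{e:dom}), with positive probability $\hat SM$ equals $\hat F$ times a phase. Proposition \ref{p:random}(b) applies, and gives $\hat F=\hat SG$ with $G$ $\alpha$-stable and $M$ equal to $G$ times a random phase. By Proposition \ref{p:linnik}, $|b_1|=1$, all other $b_i$ vanish, and $|M|\equiv1$. Hence $\tilde X_2-\tilde X_1$ has characteristic function $|\hat F|^2$.

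Let $k_n\ge0$ be the position of the largest coefficient of $c_n$, and let $l_n=t_{r_n+2}-t_{r_n+1}$. The filter $e_n(z)=c_n(z)(1-z^{l_n})$ produces variables that converge in law to $\tilde X_2-\tilde X_1$. So, for a fixed small $u\neq0$,
\[
\sum_j\Lambda(ue_{nj})\to2\Lambda(u).
\]
The coefficients at $k_n$ and $k_n+l_n$ tend to $b_1$ and $-b_1$, and they account for the whole limit. Since $\Lambda(x)\ge cx^2$ on bounded sets,
\[
\|(c_n-b_1z^{k_n})(1-z^{l_n})\|_2\to0 .
\]
The distribution of $|1-z^l|$ on the circle is the same for all $l\ge1$. Therefore $c_n-b_1z^{k_n}\to0$ in measure. This contradicts Proposition \ref{p:zero}, applied to $\psi_n/(\sigma b_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
\emph{Size.} Under $P\in\cC_p$, choose $a$ so that the variables $\xi_t=Y_t-L_t(a)$ are i.i.d., are independent of the past, and have $0$ as a median. Let $H$ be their law. There are $e^{O(\log^2n)}$ inequalities (\ref{e:acc}). By Azuma's inequality, each fails with probability at most $2\exp(-n^{1/3}/2)$.

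It remains to bound the probability that $\max|Y_t|\le K_n$ while $\max|L_t(a)|>3K_n$. Let $q=P(|\xi_t|>2K_n)$. At the first time when $|L_t(a)|>3K_n$, this event requires $|\xi_t|>2K_n$. So its probability is at most $q$. On the other hand, given the past, $|Y_t|>K_n$ has probability at least $q$ if $|L_t(a)|\le K_n$, and at least $1/2$ otherwise. So the probability is also at most $(1-\min(q,1/2))^{n/2}$. Use the first bound if $q\le n^{-1/2}$ and the second otherwise.

\emph{Power.} Under $Q$, $\max|Y_t|\le K_n$ with probability tending to one. Suppose that, along a subsequence, an acceptable vector exists with probability bounded away from zero. Fix a countable family of bounded Lipschitz functions that determines laws on $\R^{d+2}$. Along a further subsequence, Proposition \ref{p:lln} holds almost surely for all of them. We can thus fix a realization with three properties: these limits hold, the empirical law of $(Y_t,\mathbf y_t)$ converges to its stationary law, and an acceptable $a_n$ exists infinitely often.

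By (\ref{e:tight}), the empirical laws of $(Y_t,L_t(a_n),\mathbf y_t)$ are tight. Let $(Y,L,\mathbf y)$ have a limit law. Proposition \ref{p:lln} and the continuity of $\bar w$ show that $Y$ has conditional density $k(\cdot\mid\mathbf y)$ given $(L,\mathbf y)$. The grids become dense and eventually $m\ge d$, so (\ref{e:acc}) shows that $Y-L$ is independent of $(L,\mathbf y)$. Hence almost all the densities $k(\cdot\mid\mathbf y)$ are translates of one density. By continuity and the full support of $\mathbf y$, all of them are.

Since $V_t-Y_t$ is a function of the past, (\ref{e:kernel}) now shows that the densities
\[
x\mapsto c\,f(x+\phi_1^*v_s+\cdots+\phi_s^*v_1)\,\frac{g(v_2,\ldots,v_s,x)}{g(v_1,\ldots,v_s)},\qquad v\in\R^s,
\]
are translates of one another. Here $\phi^*(z)=1+\sum_j\phi_j^*z^j$. Their logarithms, and $\log f$, are $O(\log(2+|x|))$. For any continuous function $h$ with this growth and any fixed shift $r$,
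\[
\frac1T\int_0^T[h(x+r)-h(x)]\,dx\to0\qquad(T\to\infty).
\]
Compare two of the densities whose indices $v$ and $v'$ differ only in the first coordinate. Because they are translates, their average log ratio tends to zero. By the displayed formula for the densities, it also tends to $\log\{g(v')/g(v)\}$. So the positive density $g$ does not depend on its first argument, which is impossible. Hence $E_QT_n^*\to1$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

{\sc Aldous, D. J.} (1985) Exchangeability and related topics. {\em Lecture Notes in Math.}, 1117, 1--198.

{\sc Andrews, B., Calder, M., and Davis, R. A.} (2009) Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\em Ann. Statist.}, 37, 1946--1982.

{\sc Ben-David, S., P\'al, D., and Shalev-Shwartz, S.} (2009) Agnostic online learning. {\em Proc. 22nd Conference on Learning Theory}.

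{\sc Bickel, P. J. and B\"uhlmann, P.} (1996) What is a linear process? {\em Proc. Natl. Acad. Sci. USA}, 93, 12128--12131.

{\sc Bickel, P. J. and B\"uhlmann, P.} (1997) Closure of linear processes. {\em J. Theoret. Probab.}, 10, 445--479.

{\sc Breidt, F. J. and Davis, R. A.} (1992) Time-reversibility, identifiability and independence of innovations for stationary time series. {\em J. Time Ser. Anal.}, 13, 377--390.

{\sc Breidt, F. J., Davis, R. A., Lii, K.-S., and Rosenblatt, M.} (1991) Maximum likelihood estimation for noncausal autoregressive processes. {\em J. Multivariate Anal.}, 36, 175--198.

{\sc Chen, B., Choi, J., and Escanciano, J. C.} (2017) Testing for fundamental vector moving average representations. {\em Quant. Econ.}, 8, 149--180.

{\sc Cui, Y., Wu, R., and Fisher, T. J.} (2012) Diagnostic tests for non-causal time series with infinite variance. arXiv:1209.4013.

{\sc Fries, S. and Zako\"{\i}an, J.-M.} (2019) Mixed causal-noncausal AR processes and the modelling of explosive bubbles. {\em Econometric Theory}, 35, 1234--1270.

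{\sc Halgreen, C.} (1979) Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. {\em Z. Wahrsch. Verw. Gebiete}, 47, 13--17.

{\sc Horowitz, C.} (1978) Coefficients of nonvanishing functions in $H^\infty$. {\em Israel J. Math.}, 30, 285--291.

{\sc Jasiak, J. and Neyazi, A. M.} (2023) GCov-based portmanteau test. arXiv:2312.05373.

{\sc Jin, W.} (2023) Quantile autoregression-based non-causality testing. arXiv:2301.02937.

{\sc Kagan, A. M., Linnik, Yu. V., and Rao, C. R.} (1973) {\em Characterization Problems in Mathematical Statistics}. New York: Wiley.

{\sc Lai, T. L. and Wei, C. Z.} (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\em Ann. Statist.}, 10, 154--166.

{\sc Lanne, M. and Saikkonen, P.} (2011) Noncausal autoregressions for economic time series. {\em J. Time Ser. Econom.}, 3(3).

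{\sc Peters, J., Janzing, D., Gretton, A., and Sch\"olkopf, B.} (2009) Detecting the direction of causal time series. {\em Proc. 26th International Conference on Machine Learning}, 801--808.

{\sc Rosenblatt, M.} (2000) {\em Gaussian and Non-Gaussian Linear Time Series and Random Fields}. New York: Springer.

{\sc Ryabko, D.} (2012) Testing composite hypotheses about discrete ergodic processes. {\em Test}, 21, 317--329.

{\sc Sato, K.} (1999) {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\endgroup
\end{document}
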